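# Approximation Algorithms for the Covering Steiner Problem with Distinct Representatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the covering Steiner problem a tree must span $k_i$ vertices from the $i$th of $m$ groups, and a vertex lying in several groups counts for all of them. We ask what happens when it may count for only one, or more generally when each vertex has a supply to be divided among its groups. Feasibility is then governed by $2^m$ Hall conditions, and the known polynomial-time guarantees grow with the requirements.

We remove this dependence. For undirected graphs with nonnegative edge costs and every fixed $\epsilon>0$, we give a randomized polynomial-time $O(\log^{2+\epsilon}m)$-approximation. In randomized quasi-polynomial time the ratio becomes $O(\log^2 m/\log\log m)$, which matches a conditional lower bound for the group Steiner problem. The main tool is a sampling theorem that, under arbitrarily correlated rounding, replaces the $2^m$ conditions by $m$ events of constant probability.

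## 1 Introduction

### 1.1 Problem statement

We are given an undirected graph $G=(V,E)$ with nonnegative rational edge costs $c$, *groups* $g_1,\dots,g_m\subseteq V$, and nonnegative integer *requirements* $k_1,\dots,k_m$. The covering Steiner problem of Konjevod, Ravi and Srinivasan [16] asks for a cheapest tree with at least $k_i$ vertices in each $g_i$. They make the groups disjoint by giving each vertex one free copy per group. This step relies on a vertex being able to serve all of its groups at once, which fails if, for example, vertices are machines and groups are the jobs they can do.

We study the problem without this ability. Each vertex $v$ has a nonnegative integer *supply* $w_v$. A set $S\subseteq V$ is *feasible* if there are numbers $z_{vi}\ge0$, for $v\in S\cap g_i$, such that

$$\sum_i z_{vi}\le w_v\ \text{ for every } v,\qquad \sum_v z_{vi}\ge k_i\ \text{ for every } i .$$

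By flow integrality, the *assignment* $z$ may be taken integral. With unit supplies, feasibility means that the groups have disjoint sets of representatives in $S$, of sizes $k_1,\dots,k_m$. The *exclusive covering Steiner problem* asks for a cheapest tree whose vertex set is feasible.

Numbers are given in binary. We write $|I|$ for the input length, $n=|V|$, and $Q=\sum_i k_i$.

### 1.2 Notation and terminology

Logarithms are binary unless written $\ln$. The edges leaving $S$ form the set $\partial S$. Distances in $G$ are denoted by $d$, and $\mathrm{Ball}(v,\rho)=\{u:d(u,v)\le\rho\}$. A vector applied to a set means the sum of its entries on that set.

For $S\subseteq V$ and $J,R\subseteq[m]$, put

$$p_S(J)=k(J)-w\Big(S\cap\bigcup_{i\in J}g_i\Big),\qquad D_R(S)=\max_{J\subseteq R}p_S(J).$$

By the defect form of Hall's theorem, the *deficit* $D_R(S)$ is the least total requirement left unmet when $S$ serves only the groups in $R$. Thus $S$ is feasible exactly when $D_{[m]}(S)=0$.

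Since transversal rank is monotone and submodular, $D_R$ is nonincreasing and

$$D_R(S)-D_R(S\cup Y)\ \ge\ D_R(S')-D_R(S'\cup Y)\qquad\text{for } S\subseteq S'. \tag{1.1}$$

If $A=A_1\cup\dots\cup A_t$, adding the parts one at a time and using (1.1) gives

$$\sum_{j}\Big[D_R\Big(S\cup\bigcup_{l\ne j}A_l\Big)-D_R(S\cup A)\Big]\ \le\ D_R(S)-D_R(S\cup A). \tag{1.2}$$

The function $p_S$ is supermodular, so it has a unique smallest maximizer $X_R(S)$ among the subsets of $R$. We say that $S$ *settles* $i\in R$ *within* $R$ if $i\notin X_R(S)$. Both $D_R(S)$ and $X_R(S)$ can be computed by maximum flow.

### 1.3 Assumptions

We assume the following.

1. The instance is feasible, $m\ge4$, and the optimal cost $\mathrm{OPT}$ is positive.
2. We know a vertex $r$ of an optimal tree $T^*$, and a number $B$ with $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$.
3. Every edge costs at most $B/m^3$, and every vertex is within distance $B$ of $r$.

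For (1), add empty groups of requirement zero, and test the components of $G$ and of its zero-cost subgraph for feasibility.

For (2), try every vertex and polynomially many powers of two. Stop each trial at its time bound and keep the cheapest feasible output.

For (3), delete the edges costing more than $B$ and subdivide each remaining edge into $m^3$ equal parts. The new vertices belong to no group. Then delete the vertices farther than $B$ from $r$. The tree $T^*$ survives, and any solution converts back at no extra cost. From now on $n$ refers to the new graph.

### 1.4 Special cases and earlier work

With disjoint groups and unit supplies, the problem is the covering Steiner problem. It therefore contains $k$-MST and the group Steiner problem.

On trees with groups of size at most $N$, Garg, Konjevod and Ravi [8] obtained ratio $O(\log N\log m)$ for the group Steiner problem. For the covering problem on trees, [16] gives $O(\log N\log(mK))$, where $K=\max_i k_i$. Gupta and Srinivasan [12] removed the dependence on $K$, and Im, Nagarajan and van der Zwaan [15] found a single relaxation with polylogarithmic gap.

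On general graphs, Chen and Zhu [7] recently obtained $O(\log^{1+\epsilon}n\log m)$ for the group Steiner problem, and Hajiaghayi and Yun [13] obtained $O(\log n\log m)$. Belgi and Nutov [2] reached $O(\log^2m)$ for the covering Steiner problem, even with supplies, provided that the groups do not compete for them.

The exclusive problem is a polymatroid Steiner problem in the sense of Călinescu and Zelikovsky [4]. The best guarantees we know for it come from that generality:

- $O(\log\min\{n,Q\}\log Q)$ in polynomial time, from [2];
- $O(\log^2Q/\log\log Q)$ in quasi-polynomial time, for unit supplies [9].

Listing all Hall conditions as groups and applying [2] gives a bound in $m$ alone. That bound is $O(m^2)$, and the time is exponential in $m$.

Two lower bounds are inherited from the group Steiner problem. Ratio $O(\log^{2-\epsilon}m)$ is impossible unless NP has randomized quasi-polynomial algorithms [14]. Ratio $o(\log^2m/\log\log m)$ is impossible in quasi-polynomial time, assuming the Projection Games Conjecture and that NP has no randomized subexponential algorithms [10].

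### 1.5 Results

We show that the requirements and supplies need not enter the ratio. Our main algorithm (Theorem 3.7) achieves $O(\log^{2+\epsilon}m)$ in time $|I|^{O(1/\epsilon)}$ for $0<\epsilon\le1$, and $O(\log^2m)$ in time $|I|^{O(\log\log m)}$. A second algorithm (Theorem 4.1) achieves $O(\log^2m/\log\log m)$ in time $|I|^{O(\log^2m)}$. Both are randomized.

The polynomial-time guarantee improves on $O(\log^2Q)$ whenever $\log Q\ge\log^{1+\delta}m$ for a fixed $\delta>0$. It falls short, by a factor $\log^\epsilon m$, of what [2] achieves for disjoint groups. We do not know how to remove this factor in polynomial time.

For disjoint groups, the dependence on $K$ can be avoided by finishing each group with constant probability per phase and taking a union bound over the groups. Here that union bound would range over $2^m$ conditions. Our central result, Theorem 3.2, concerns any random set that removes most of the deficit while using each unbought vertex only rarely. Two copies of such a set settle one *fixed* group with constant probability. Peeling off such groups yields $m$ events that together imply feasibility, and the same samples serve for all of them. The peeling also tells us which constraints of an exponentially large relaxation to check.

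Several other ingredients are borrowed.

- The recursive splitting of a tour goes back to Chekuri and Pál [6]. Sections 2.1 and 2.2 adapt the representation of [13], with its ball-size accounting, random shift and reserved time.
- Flows in nested layered graphs, rounded with a loss of branching factor times depth, are from [7], building on [8].
- Our deficit constraints are a nested form of Wolsey's inequalities [18], and we evaluate them at random sets in the spirit of [3].
- Buying the frequently used vertices outright follows the knapsack-cover method [5].

We stop the recursion at depth $O(\log m)$ and leave the short pieces fractional until the end. No effort is made to optimize constants.

## 2 A linear relaxation

Fix an integer $b$ with $2\le b\le m$, and set

$$h=\Big\lceil\frac{2\log m}{\log b}\Big\rceil,\qquad \kappa=1+\Big\lceil\frac{\log(16h)}{\log b}\Big\rceil,\qquad \ell_j=\frac{4B}{b^j}\quad(j\ge0).$$

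Then $m^2\le b^h\le m^3$, so every edge costs at most $\ell_h$.

### 2.1 The tree of blocks

For $1\le j\le h$ let $\varepsilon_j=\ell_j/h$. Scan the vertices in nonincreasing order of $|\mathrm{Ball}(v,\varepsilon_j/2)|$, keeping a vertex if it is farther than $\varepsilon_j$ from all those kept before. Call the resulting set $N_j$. The balls of radius $\varepsilon_j/2$ around its members are disjoint. Every vertex $v$ has a *proxy* $\nu_j(v)\in N_j$ with

$$d(v,\nu_j(v))\le\varepsilon_j,\qquad |\mathrm{Ball}(\nu_j(v),\varepsilon_j/2)|\ge|\mathrm{Ball}(v,\varepsilon_j/2)|. \tag{2.1}$$

For $j=0$, put $\varepsilon_0=\ell_0$, $N_0=\{r\}$ and $\nu_0\equiv r$.

We build a rooted tree whose nodes are called *blocks*. A block at depth $j$ has a left end $s\in N_j$, a right end $t\in N_j$, and a *price*. The root $o$ has ends $r,r$ and price zero.

For $j<h$, a *chain* of the block is a sequence $u_0,\dots,u_b\in N_{j+1}$ satisfying

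$$d(s,u_0)\le2\varepsilon_j,\qquad d(u_b,t)\le2\varepsilon_j,\qquad d(u_{a-1},u_a)\le4\ell_{j+1}\quad(1\le a\le b).$$

Each $u_a$ is within $6\ell_j$ of both $s$ and $t$.

A block is a *stub* if its price exceeds $8\kappa\log n$, or if its depth is less than $h$ and it has no chain. Any other block is a *leaf* if its depth is $h$, and *inner* otherwise.

Only inner blocks have children. There is one child for each triple $(a,s',t')$ such that some chain has $(u_{a-1},u_a)=(s',t')$. Its ends are $s',t'$, and its price is the parent's price plus

$$\log\frac{|\mathrm{Ball}(s,7\ell_j)|}{|\mathrm{Ball}(s',\varepsilon_{j+1}/2)|}+\log\frac{|\mathrm{Ball}(t,7\ell_j)|}{|\mathrm{Ball}(t',\varepsilon_{j+1}/2)|}. \tag{2.2}$$

Regard this child as an arc from $(a-1,s')$ to $(a,t')$. The chains are then exactly the paths from layer $0$ to layer $b$ in a layered graph.

**Lemma 2.1.** *Prices do not decrease down the tree, and there are $|I|^{O(\kappa)}$ blocks.*

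*Proof.* As $s'$ varies, the balls $\mathrm{Ball}(s',\varepsilon_{j+1}/2)$ are disjoint subsets of $\mathrm{Ball}(s,7\ell_j)$. The same holds for $t'$ and $t$. Hence (2.2) is nonnegative, and the sum of $2^{-\text{price}}$ over the children of a block is at most $b$ times its value at that block.

The sum over depth $j$ is therefore at most $b^j$, so this depth has at most $b^jn^{8\kappa}$ blocks that are not stubs. Each has at most $bn^2$ children. $\square$

A *plan* is formed as follows. Choose the root. At every chosen inner block, pick a chain and choose its $b$ children. At every chosen leaf, pick a connected subgraph of cost at most $3\ell_h$ containing the left end, and *mark* some of its vertices.

The *skeleton* of a plan consists of shortest paths. They join the two ends of each chosen leaf or stub, and they join $s$ to $u_0$ and $u_b$ to $t$ at each chosen inner block. By induction from the bottom, they form a closed walk through $r$ and the ends of all chosen blocks. The values $\ell_j$ of the chosen leaves and stubs sum to $\ell_0$, so the skeleton costs at most

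$$4\ell_0+\sum_{j<h}4\varepsilon_jb^j\ \le\ 12\ell_0=48B. \tag{2.3}$$

### 2.2 Representing the optimum

**Lemma 2.2.** *There is a distribution on plans that marks only vertices of $T^*$, and marks each of them with probability at least $1/2$.*

*Proof.* By the minimax theorem, it suffices to find, for each probability vector $\omega$ on $V(T^*)$, a plan marking a subset of $V(T^*)$ of weight at least $1/2$.

Let a walker traverse the doubled tree $T^*$ at constant speed at most $1$, spending time $2B$ in motion. On its first visit to $v$ it also waits for time $2B\omega_v$. Repeat this with period $\ell_0=4B$, and let $P(\tau)$ be the last vertex reached by time $\tau$. The part of the walk from $P(\tau)$ to $P(\tau+\ell)$ costs at most $\ell+\ell_h$.

Choose $\theta$ uniformly in $[0,\ell_0)$, and split $[\theta,\theta+\ell_0]$ recursively into $b$ equal parts, to depth $h$. Give a depth-$j$ interval $[\tau,\tau+\ell_j]$ the ends $\nu_j(P(\tau))$ and $\nu_j(P(\tau+\ell_j))$. For $j<h$, the vertices $u_a=\nu_{j+1}(P(\tau+a\ell_{j+1}))$ form a chain, because

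$$\varepsilon_j+\varepsilon_{j+1}\le2\varepsilon_j\qquad\text{and}\qquad \ell_{j+1}+\ell_h+2\varepsilon_{j+1}\le4\ell_{j+1}.$$

Follow these chains down to leaves and stubs. At a leaf with interval $[\tau,\tau+\ell_h]$, mark the walk from $P(\tau)$ to $P(\tau+\ell_h)$ and join it to the left end. This subgraph costs at most $3\ell_h$, so we have a plan.

Fix one of the $b^h$ positions at depth $h$, and sum (2.2) along its intervals as if there were no stubs. The position yields a leaf exactly when this sum is at most $8\kappa\log n$.

Let $\phi(\rho)$ be the average of $\log|\mathrm{Ball}(P(\tau),\rho)|$ over one period. This function is nondecreasing, with values in $[0,\log n]$. Every interval endpoint is uniform modulo $\ell_0$, and $\varepsilon_{j+1}/2\ge8\ell_{j+\kappa}$. By (2.1), the expected sum is at most

$$2\sum_{j<h}\big[\phi(8\ell_j)-\phi(\varepsilon_{j+1}/2)\big]\le2\sum_{j<h}\big[\phi(8\ell_j)-\phi(8\ell_{j+\kappa})\big]\le2\kappa\log n .$$

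By Markov's inequality, each position fails to yield a leaf with probability at most $1/4$. The failing intervals thus have expected total length at most $B$. An unmarked vertex $v$ spends all of its waiting time $2B\omega_v$ in failing intervals. Hence the expected unmarked weight is at most $1/2$. $\square$

### 2.3 The relaxation

There is a variable $x_\sigma\ge0$ for each block $\sigma$. Each leaf $\sigma$ also has variables $y^\sigma_v$ for its marks and $\xi^\sigma_e$ for its edges, all lying in $[0,x_\sigma]$. We require

$$x_o=1,\quad\text{and the children of each inner }\sigma\text{ carry a flow of value }x_\sigma\text{ from layer }0\text{ to layer }b. \tag{2.4}$$

For each leaf $\sigma$ with left end $s$, we require

$$\begin{aligned}
c\cdot\xi^\sigma&\le3\ell_hx_\sigma,\\
y^\sigma_v&=0&&\text{if }d(s,v)>3\ell_h,\\
\xi^\sigma(\partial S)&\ge y^\sigma_v&&\text{for }v\in S\subseteq V\setminus\{s\}.
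\end{aligned}\tag{2.5}$$

Write $\mathrm{pa}(\sigma)$ for the parent of $\sigma$. For every $R\subseteq[m]$, and every family of sets $Y_\sigma\subseteq V$ with $Y_{\mathrm{pa}(\sigma)}\subseteq Y_\sigma$, we impose the *deficit constraint*

$$\sum_{\sigma\ne o}x_\sigma\big[D_R(Y_{\mathrm{pa}(\sigma)})-D_R(Y_\sigma)\big]+\sum_{\sigma\text{ leaf}}\sum_vy^\sigma_v\big[D_R(Y_\sigma)-D_R(Y_\sigma\cup\{v\})\big]\ \ge\ \tfrac12D_R(Y_o). \tag{2.6}$$

There is no objective, since the budget is built into the blocks.

**Lemma 2.3.** *The system (2.4)–(2.6) has a solution.*

*Proof.* Average the incidence vectors of the plans in Lemma 2.2. Constraints (2.4) and (2.5) hold for each plan.

For (2.6), take a plan with marked set $O$. Starting from $Y_o$, add the sets $Y_\sigma$ of the chosen blocks from the top down, and then add the marks one at a time. By (1.1), each step lowers the deficit by at most the corresponding term of (2.6). The left side is therefore at least $D_R(Y_o)-D_R(Y_o\cup O)$.

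Now add the vertices of $T^*$ to $Y_o$ in a fixed order, and let $\gamma_v$ be the decrease caused by $v$. These numbers sum to $D_R(Y_o)$, since $T^*$ is feasible. By (1.1), $D_R(Y_o)-D_R(Y_o\cup O)\ge\gamma(O)$. The expectation of $\gamma(O)$ is at least $D_R(Y_o)/2$. $\square$

## 3 The main algorithm

Take a point satisfying (2.4) and (2.5). A *run* is the following experiment. Choose the root. At each chosen inner block $\sigma$, independently pick a chain by a random walk along its flow, so that a child $\sigma'$ is chosen with probability $x_{\sigma'}/x_\sigma$. At each chosen leaf $\sigma$, mark each vertex $v$ independently with probability $y^\sigma_v/x_\sigma$.

Block $\sigma$ is chosen with probability $x_\sigma$, and the skeleton obeys (2.3). Let $A$ be the set of marked vertices. We do not buy $A$ itself, since it may be expensive to connect. It serves as a certificate, which Section 3.3 turns into a tree.

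Set $\lambda=bh+1$.

**Lemma 3.1.** *Given $R$ and $S$, we can sample a family $(Y_\sigma)$ with $Y_o=S$ for which the left side of (2.6) has expectation at most*

$$\lambda\,\mathbf E\big[D_R(S)-D_R(S\cup A)\big].$$

*The time is polynomial in $|I|$ and the encoding length of the point.*

*Proof.* Consider a block $\sigma\neq o$ with $x_\sigma>0$ and parent $\pi$. Make an independent partial run that starts at $\pi$ and is conditioned on choosing $\sigma$. Its first chain is sampled by extending the arc $\sigma$ in both directions along the flow. Let $W_\sigma$ be the set it marks in the subtrees of the siblings of $\sigma$. If $\sigma$ is a leaf, include the marks at $\sigma$ too. If $x_\sigma=0$, let $W_\sigma=\emptyset$. Put $Y_\sigma=Y_\pi\cup W_\sigma$.

In a full run, let $A^{-\sigma}$ be the set marked at leaves outside the subtree of $\sigma$. Condition on $\sigma$ being chosen. The chains at its proper ancestors are then independent, each conditioned only on containing the next block toward $\sigma$. So $(Y_\pi,Y_\sigma)$ has the conditional law of $(S\cup A^{-\pi},S\cup A^{-\sigma})$, or of $(S\cup A^{-\pi},S\cup A)$ if $\sigma$ is a leaf. In both cases, the term of $\sigma$ in the first sum of (2.6) has expectation at most

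$$\mathbf E\Big[\mathbf 1_{\sigma\text{ chosen}}\big(D_R(S\cup A^{-\pi})-D_R(S\cup A)\big)\Big].$$

A chosen inner block has $b$ chosen children. Apply (1.2) to the marks below the blocks $\pi$ of one depth. Their children together contribute at most $b\,\mathbf E[D_R(S)-D_R(S\cup A)]$, and there are $h$ such depths.

For the second sum, let $A^{-\sigma,v}$ be the marked set when the coin for $v$ at leaf $\sigma$ is ignored. Given that $\sigma$ is chosen, this set is independent of that coin. By (1.1), the term of $(\sigma,v)$ has expectation at most

$$\mathbf E\Big[\mathbf 1_{v\text{ marked at }\sigma}\big(D_R(S\cup A^{-\sigma,v})-D_R(S\cup A)\big)\Big].$$

By (1.2), applied to the individual marks, these terms total at most $\mathbf E[D_R(S)-D_R(S\cup A)]$. $\square$

At a solution of the relaxation, $O(\lambda)$ runs therefore halve the expected deficit. Iterating this bound would take $O(\lambda\log Q)$ runs. The next theorem lets us stop after $O(\lambda\log m)$. It assumes nothing about correlations within the random set.

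**Theorem 3.2.** *Let $H\subseteq V$ and $\emptyset\ne R\subseteq[m]$. Let $U$ be a random subset of $V$ such that*

$$\Pr[v\in U]\le\tfrac1{200}\ \text{ for all }v\notin H,\qquad \mathbf E\,D_R(H\cup U)\le\tfrac18D_R(H).$$

*Then there is a fixed $i\in R$ that $H\cup U_1\cup U_2$ settles within $R$ with probability at least $1/100$, where $U_1,U_2$ are independent copies of $U$.*

### 3.1 Proof of Theorem 3.2

We begin with two properties of settling. The second is used in Section 3.2.

**Lemma 3.3.**

*(a) If $S\subseteq S'$, then $X_R(S')\subseteq X_R(S)$.*

*(b) Let $i_1,\dots,i_m$ be an ordering of $[m]$, and let $R_t=\{i_t,\dots,i_m\}$. If $S$ settles $i_t$ within $R_t$ for every $t$, then $S$ is feasible.*

*Proof.* (a) Write $X=X_R(S)$ and $X'=X_R(S')$. The function $p_S-p_{S'}$ is nondecreasing and $p_S$ is supermodular, so

$$p_{S'}(X\cap X')-p_{S'}(X')\ \ge\ p_S(X\cap X')-p_S(X')\ \ge\ p_S(X)-p_S(X\cup X')\ \ge\ 0.$$

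Thus $X\cap X'$ maximizes $p_{S'}$, and $X'\subseteq X$ by minimality.

(b) Let $X=X_{[m]}(S)$. If $X\subseteq R_t$, then $X=X_{R_t}(S)$, and so $i_t\notin X$. By induction $X=\emptyset$. Hence $D_{[m]}(S)=0$. $\square$

We now prove the theorem. If $H$ already settles some group within $R$, we are done by Lemma 3.3(a). So assume $X_R(H)=R$. Then

$$D:=D_R(H)=p_H(R)>0.$$

**A linkage problem.** Ignore the vertices that lie in no group of $R$. Replace each other vertex $v$ by $w_v$ *units*, and each group $i\in R$ by $k_i$ *slots*. A unit of $v$ is adjacent to all slots of the groups containing $v$. This expansion is used only in the proof.

Fix a maximum matching $M$ between the units of $H$ and the slots. It misses a set $Z$ of $D$ slots. Since $D=p_H(R)$, it matches every unit of $H$.

Form a digraph whose nodes are the slots and the units of vertices outside $H$. Each such unit has arcs to its adjacent slots. Each matched slot has arcs to the other slots adjacent to its partner in $M$. Directed paths from units to $Z$ correspond to $M$-augmenting paths. Hence the maximum number of node-disjoint paths from the units of $S\setminus H$ to $Z$ is

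$$\rho(S)=D-D_R(H\cup S).$$

In particular, $\rho(S)\le D$ and $\mathbf E\rho(U)\ge7D/8$.

For a node set $F$, let $\mathrm{bd}\,F$ consist of the nodes of $F$ that lie in $Z$ or have an arc leaving $F$. If a path starts in $F$ and ends in $Z$, the last node of its initial stretch inside $F$ lies in $\mathrm{bd}\,F$.

For each $S$, fix a set $F(S)$ that contains the units of $S\setminus H$ and satisfies

$$|\mathrm{bd}\,F(S)|=\rho(S).$$

Such a set exists by Menger's theorem: take a minimum separator together with all nodes reachable from these units while avoiding it. Each path in a maximum disjoint family meets $\mathrm{bd}\,F(S)$ exactly once. Taking suffixes shows that $\mathrm{bd}\,F(S)$ is linked to $Z$ by disjoint paths, one from each of its nodes.

**A node that is often on the source side.** Take six independent copies $U_1,\dots,U_6$, and put

$$F_{jl}=F(U_j\cup U_l),\qquad C=\mathrm{bd}\,F_{12},\qquad F=F_{13}\cup F_{14},\qquad F'=F_{25}\cup F_{26}.$$

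The sets $F$ and $F'$ are independent and identically distributed. We show that they nevertheless overlap substantially.

Fix $\rho(U_1)$ disjoint paths from the units of $U_1\setminus H$ to $Z$. Each starts inside all three of $F_{12},F_{13},F_{14}$. Among its three initial stretches, a longest one contains the last nodes of the other two. Therefore

$$\sum_{j\in\{2,3,4\}}\Big|\mathrm{bd}\,F_{1j}\cap\bigcup_{l\in\{2,3,4\}\setminus\{j\}}F_{1l}\Big|\ \ge\ 2\rho(U_1).$$

The three terms have equal expectations, so $\mathbf E|C\cap F|\ge\frac23\cdot\frac78D=\frac7{12}D$. The same argument with $U_2$ gives $\mathbf E|C\cap F'|\ge\frac7{12}D$. Since $|C|\le D$,

$$\mathbf E|C\cap F\cap F'|\ge D/6 .$$

The nodes of $C\cap F\cap F'$ are linked to $Z$ by disjoint paths, each of which meets $\mathrm{bd}(F\cap F')$. Also,

$$\mathrm{bd}(F\cap F')\subseteq\big((\mathrm{bd}\,F)\cap F'\big)\cup\big((\mathrm{bd}\,F')\cap F\big).$$

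Symmetry and independence now give

$$\frac D{12}\ \le\ \mathbf E\big|(\mathrm{bd}\,F)\cap F'\big|=\sum_u\Pr[u\in\mathrm{bd}\,F]\,\Pr[u\in F'].$$

We have $|\mathrm{bd}\,F|\le|\mathrm{bd}\,F_{13}|+|\mathrm{bd}\,F_{14}|\le2D$. So some fixed node $u$ has $\Pr[u\in F']\ge1/24$, and consequently

$$\Pr[u\in F_{12}]\ge1/48. \tag{3.1}$$

**From the node to a group.** We claim that if $i\in X_R(H\cup S)$, then $F(S)$ contains no slot of $i$, and no unit of a vertex in $g_i\setminus(H\cup S)$.

Every maximizer of $p_{H\cup S}$ contains $i$. By integrality, one extra unit adjacent to all slots of $i$ would lower the deficit. Hence some maximum matching for $H\cup S$ misses a slot of $i$. These slots are interchangeable, so any prescribed one can be missed. It follows that any extra unit adjacent to a slot of $i$ increases the maximum number of disjoint paths.

Suppose $F(S)$ contained a unit of a vertex in $g_i\setminus(H\cup S)$. Making it a source could not increase that number, because all paths would still meet $\mathrm{bd}\,F(S)$. Suppose instead that $F(S)$ contained a slot of $i$. We could create a source unit adjacent only to that slot and add it to $F(S)$ without changing the boundary. Both cases are contradictions, which proves the claim.

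If the node $u$ in (3.1) is a slot, its group is settled with probability at least $1/48$. Otherwise $u$ is a unit of a vertex $v\notin H$, and we pick $i\in R$ with $v\in g_i$. This group is settled whenever $u\in F_{12}$ and $v\notin U_1\cup U_2$. That event has probability at least $\frac1{48}-\frac2{200}>\frac1{100}$. $\square$

### 3.2 Finding a good point

Put $q=32\lambda$, and call the union $U$ of the marked sets of $q$ independent runs a *batch*. Define

$$H=\Big\{v:\Pr[v\in A]>\frac1{200q}\Big\},\qquad \Lambda=2q\lceil200\ln(4m)\rceil .$$

Then $\Pr[v\in U]\le1/200$ for $v\notin H$. The set $H$ can be computed exactly. Working upward, find the probability that a partial run from each block misses $v$. At an inner block this is the expectation of a product along a random chain, which dynamic programming evaluates.

A point satisfying (2.4) and (2.5) is *good* if $H$, together with the marks of $\Lambda$ independent runs, is feasible with probability at least $3/4$.

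**Lemma 3.4.** *With probability at least $9/10$, a good point can be found in time polynomial in $|I|$ and the number of blocks.*

*Proof.* We describe a test that either returns a violated constraint or accepts the point. First check (2.4) and (2.5), using minimum cuts for the latter. Then set $R=[m]$, and repeat the following steps until $R$ is empty.

1. Perform $\Theta$ independent trials. In each, draw a batch $U$ and sample the family of Lemma 3.1 with $S=H\cup U$. If its constraint (2.6) is violated, return that constraint.
2. Draw $\Theta$ independent copies of $H\cup U_1\cup U_2$. Delete from $R$ the group that they settle within $R$ most often.

Accept when $R$ is empty.

Suppose that in some iteration $\mathbf E\,D_R(H\cup U)>D/8$, where $D=D_R(H)$. By (1.1), successive runs lower the expected deficit by nonincreasing amounts. One further run after a batch therefore lowers it by at most $D/q$.

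By Lemma 3.1, the right side of the sampled constraint minus its left side has expectation greater than

$$\frac D{16}-\frac{\lambda D}q=\frac D{32}.$$

This difference never exceeds $D/2$. Thus each trial of step 1 finds a violation with probability at least $1/16$.

If instead $\mathbf E\,D_R(H\cup U)\le D/8$, Theorem 3.2 applies. Provided all frequencies in step 2 are accurate to within $1/400$, the deleted group is settled with probability at least $1/200$.

Hence, apart from an event of probability $m^2e^{-\Omega(\Theta)}$, acceptance produces an ordering $i_1,\dots,i_m$ with the following property. For every $t$, the set $H$ and two fresh batches settle $i_t$ within $R_t$ with probability at least $1/200$.

Such a point is good. Split $\Lambda$ fresh runs into pairs of batches. By Lemma 3.3(a), their union with $H$ fails to settle a given $i_t$ with probability at most $1/(4m)$. A union bound and Lemma 3.3(b) give feasibility with probability at least $3/4$.

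Finally, run the ellipsoid method for well-described polyhedra [11] with this test as its separation oracle, stopping at the first acceptance. All constraints have polynomial encoding length, and every returned constraint really is violated. The polytope is nonempty by Lemma 2.3, so some point is accepted after polynomially many tests. A polynomial $\Theta$ makes the total error probability at most $1/10$. $\square$

### 3.3 Buying the tree

We use the arborescence packing theorem of Bang-Jensen, Frank and Jackson [1], in the polynomial-time form of Post and Swamy [17]. Applied to the digraph with both orientations of every edge, it gives the following.

**Theorem 3.5 ([1, 17]).** *Let $\xi\ge0$ be rational edge capacities in an undirected graph with root $r$. Let $u\in[0,1]^V$ satisfy $\xi(\partial S)\ge u_v$ whenever $v\in S\subseteq V\setminus\{r\}$. In polynomial time one can list a distribution on trees through $r$ that has expected cost at most $2c\cdot\xi$ and contains each $v$ with probability at least $u_v$.*

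In particular, the vertices with $u_v=1$ can be connected to $r$ at cost at most $2c\cdot\xi$. The next lemma deals with fractional vertices close to the root.

**Lemma 3.6.** *In the setting of Theorem 3.5, suppose that every $v$ with $u_v>0$ is within distance $\delta$ of $r$. Let $a_{vi}\ge0$ satisfy $\sum_va_{vi}u_v=4$ for each of at most $m$ rows $i$. In polynomial time, with probability at least $1/2$, we can find a tree $T$ through $r$ of cost $O(c\cdot\xi+m^2\delta)$ such that $\sum_{v\in T}a_{vi}\ge1$ for every row.*

*Proof.* Only vertices with $u_v>0$ are counted. Put $\eta=1/(128m)$, and call $v$ *large* for row $i$ if $a_{vi}\ge\eta$. For each row, take all its large vertices, or $128m$ of them if there are more. Join the resulting set $S_0$ to $r$ by shortest paths, at cost at most $128m^2\delta$.

Discard the rows satisfied by $S_0$. Each remaining row has no large vertex outside $S_0$, and satisfies $\sum_{v\notin S_0}a_{vi}u_v\in[3,4]$.

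Take trees $T_j$ with probabilities $\mu_j$ from Theorem 3.5. Let $\beta_v\ge u_v$ be the probability that $v$ is covered. Put $a'_{vi}=a_{vi}u_v/\beta_v$ for counted vertices outside $S_0$, and $a'_{vi}=0$ elsewhere. Then $a'_{vi}\le a_{vi}$ and $\sum_va'_{vi}\beta_v\in[3,4]$.

List the vertices of $T_j$ in depth-first order. Cut the list into segments, ending a segment as soon as its $a'$-mass in some remaining row reaches $\eta$. Each segment has mass at most $2\eta$ in every row. The number of segments, averaged with weights $\mu_j$, is at most $1+4m/\eta$.

Select every segment of every $T_j$ independently with probability $\mu_j$. For a selected segment, buy the corresponding part of the doubled tree and a shortest path from one of its counted vertices, if any, to $r$. The expected cost is $O(c\cdot\xi+m^2\delta)$.

Let $Z_i$ be the mass in row $i$ of the union of the selected segments. Vertex $v$ belongs to this union with probability at least $1-e^{-\beta_v}\ge\beta_v/2$. So $\mathbf EZ_i\ge3/2$.

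Changing one selection changes $Z_i$ by at most the mass of that segment. The Efron–Stein inequality gives

$$\operatorname{Var}Z_i\le2\eta\sum_va'_{vi}\beta_v\le8\eta .$$

By Chebyshev's inequality, $\Pr[Z_i<1]\le32\eta=1/(4m)$. All rows are thus satisfied with probability at least $3/4$. The cost exceeds four times its mean with probability at most $1/4$. Return a spanning tree of the component of $r$. $\square$

### 3.4 Analysis

Given a good point, we buy four subgraphs.

**The set $H$.** In one run, give capacity one to the skeleton edges, and add $\xi^\sigma/x_\sigma$ for each chosen leaf $\sigma$. The total cost is at most $48B+3\ell_hb^h=60B$.

Consider a cut separating $v$ from $r$. Either the skeleton crosses it, or the ends of all chosen leaves are on the side of $r$. In both cases its capacity is at least the probability that $v$ is marked, given the chosen blocks. Taking expectations and multiplying by $200q$, Theorem 3.5 connects $H$ to $r$ at cost $O(qB)$.

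**The skeletons.** Choose the blocks of $\Lambda$ independent runs, without drawing the marks. Buy the union $T_0$ of their skeletons, at cost at most $48\Lambda B$. Summing over the chosen leaves of all runs, put

$$\bar y_v=\sum_\sigma y^\sigma_v/x_\sigma,\qquad \bar\xi=\sum_\sigma\xi^\sigma/x_\sigma .$$

Then $c\cdot\bar\xi\le12\Lambda B$. Contract $T_0$ into $r$. Every cut separating $v$ from $r$ now has $\bar\xi$-capacity at least $\bar y_v$. Every vertex with $\bar y_v>0$ is within $3\ell_h$ of $r$.

Since the point is good, with probability at least $1/2$ the chosen blocks leave a conditional probability of at least $1/2$ that $H$ and the marks are feasible. Suppose so. Conditioned further on feasibility, vertex $v$ is marked with probability at most $2\bar y_v$. Averaging the assignments over these outcomes gives an assignment $z$ that meets all requirements, respects all supplies, and satisfies

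$$\sum_iz_{vi}\le2\bar y_vw_v\qquad(v\notin H). \tag{3.2}$$

We find such an assignment by maximum flow.

**The vertices with $\bar y_v\ge1/8$.** Theorem 3.5, applied to $8\bar\xi$, connects these at cost $O(\Lambda B)$.

**The remaining supply.** Let $V'$ consist of the vertices outside $H\cup V(T_0)$ with $0<\bar y_v<1/8$. All other vertices used by $z$ have been bought, and they keep their assignments. Group $i$ needs at most a further

$$k'_i=\sum_{v\in V'}z_{vi}.$$

Put $u_v=8\bar y_v$ on $V'$, and $u_v=0$ elsewhere. By (3.2), a vertex $v\in V'$, once bought, can give $4z_{vi}/u_v$ to every group $i$ simultaneously.

For each $i$ with $k'_i>0$, set $a_{vi}=4z_{vi}/(u_vk'_i)$ on $V'$, and zero elsewhere. Then $\sum_va_{vi}u_v=4$. Lemma 3.6, with capacities $8\bar\xi$ and $\delta=3\ell_h$, completes every group. Its cost is $O(\Lambda B+m^2\ell_h)=O(\Lambda B)$, since $b^h\ge m^2$.

With probability at least $\frac9{10}\cdot\frac12\cdot\frac12$, a spanning tree of the four subgraphs is feasible and costs

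$$O(\Lambda B)=O(\lambda\log m)\cdot\mathrm{OPT}. \tag{3.3}$$

A constant number of repetitions raises the probability to $1/2$. Since $\lambda=bh+1$ and $\kappa=O(1+\log\log m/\log b)$, we have proved the following.

**Theorem 3.7.** *For every integer $2\le b\le m$, there is a randomized algorithm for the exclusive covering Steiner problem that runs in time $|I|^{O(1+\log\log m/\log b)}$. With probability at least $1/2$ it returns a feasible tree of cost*

$$O\Big(\frac b{\log b}\log^2m\Big)\cdot\mathrm{OPT}.$$

*For $0<\epsilon\le1$, taking $b=\lceil\log^\epsilon m\rceil$ gives ratio $O(\log^{2+\epsilon}m)$ in time $|I|^{O(1/\epsilon)}$. Taking $b=2$ gives ratio $O(\log^2m)$ in time $|I|^{O(\log\log m)}$.*

## 4 Quasi-polynomial time: the second algorithm

The factor $b$ in Lemma 3.1 arises because different chains share children. With more time, we can give up this sharing.

Below each inner block, insert a node $\chi$ for each of its chains. Give $\chi$ its own copies of the $b$ corresponding children, and continue recursively. The new tree has $|I|^{O(bh)}$ nodes.

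Replace the flow condition in (2.4) by two conditions: the values $x_\chi$ below an inner block $\sigma$ sum to $x_\sigma$, and each child of $\chi$ has value $x_\chi$. Keep (2.5), and impose (2.6) on the new tree, with its first sum ranging over all non-root nodes. Plans and skeletons are unchanged, so (2.3) and Lemmas 2.2 and 2.3 still hold. A run picks chain $\chi$ with probability $x_\chi/x_\sigma$.

We claim that Lemma 3.1 now holds with $\lambda=h+1$. For a chain node with $x_\chi>0$, let $W_\chi$ be the marked set of an independent partial run started at $\chi$. If $x_\chi=0$, let $W_\chi=\emptyset$. Put $Y_\chi=Y_{\mathrm{pa}(\chi)}\cup W_\chi$, and put $Y_\sigma=Y_{\mathrm{pa}(\sigma)}$ for non-root blocks. Blocks then contribute nothing to the first sum of (2.6).

Condition a full run on choosing $\chi$. Its marks outside the subtree of $\chi$ come from independent, unconditioned partial runs at the other children of the chain nodes above $\chi$. For each such chain node $\chi'$, the set $W_{\chi'}$ includes partial runs at those same children. We may therefore couple the experiments so that $Y_{\mathrm{pa}(\chi)}\supseteq S\cup A^{-\chi}$ and $W_\chi$ is the set marked below $\chi$. By (1.1), the term of $\chi$ has expectation at most

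$$\mathbf E\Big[\mathbf 1_{\chi\text{ chosen}}\big(D_R(S\cup A^{-\chi})-D_R(S\cup A)\big)\Big].$$

By (1.2), each of the $h$ levels of chain nodes contributes at most $\mathbf E[D_R(S)-D_R(S\cup A)]$.

For a leaf $\sigma$, the same coupling gives $Y_\sigma\supseteq S\cup A$. The second sum is therefore bounded as before, which proves the claim.

The rest of Section 3 applies with this value of $\lambda$, and (3.3) gives ratio $O(h\log m)$. Taking $b=\lceil\log m\rceil$ makes $h=O(\log m/\log\log m)$.

**Theorem 4.1.** *There is a randomized algorithm for the exclusive covering Steiner problem that runs in time $|I|^{O(\log^2m)}$. With probability at least $1/2$ it returns a feasible tree of cost $O(\log^2m/\log\log m)\cdot\mathrm{OPT}$.*

Under the assumptions of [10] recalled in Section 1.4, this ratio is optimal up to a constant factor among quasi-polynomial-time algorithms.

## References

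[1] J. Bang-Jensen, A. Frank, and B. Jackson. Preserving and increasing local edge-connectivity in mixed graphs. *SIAM J. Discrete Math.*, 8:155–178, 1995.

[2] A. Belgi and Z. Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.

[3] G. Călinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. In *Proc. IPCO*, 2007.

[4] G. Călinescu and A. Zelikovsky. The polymatroid Steiner problems. *J. Comb. Optim.*, 9:281–294, 2005.

[5] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proc. SODA*, 2000.

[6] C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. In *Proc. FOCS*, 2005.

[7] Q. Chen and W. Zhu. Almost tight approximation algorithm for group Steiner tree. arXiv:2612.22755, 2026.

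[8] N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms*, 37:66–84, 2000.

[9] R. Ghuge and V. Nagarajan. Quasi-polynomial algorithms for submodular tree orienteering and directed network design problems. *Math. Oper. Res.*, 47, 2022.

[10] F. Grandoni, B. Laekhanukit, and S. Li. $O(\log^2k/\log\log k)$-approximation algorithm for directed Steiner tree: a tight quasi-polynomial-time algorithm. *SIAM J. Comput.*, 52, 2023.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] A. Gupta and A. Srinivasan. An improved approximation ratio for the covering Steiner problem. *Theory of Computing*, 2:53–64, 2006.

[13] M. Hajiaghayi and C. Yun. Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610, 2026.

[14] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *Proc. STOC*, 2003.

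[15] S. Im, V. Nagarajan, and R. van der Zwaan. Minimum latency submodular cover. arXiv:1110.2207, 2011.

[16] G. Konjevod, R. Ravi, and A. Srinivasan. Approximation algorithms for the covering Steiner problem. *Random Structures & Algorithms*, 20:465–482, 2002.

[17] I. Post and C. Swamy. Linear programming-based approximation algorithms for multi-vehicle minimum latency problems. In *Proc. SODA*, 2015.

[18] L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2:385–393, 1982.
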